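# The Regret–Bandwidth Trade-off in Distributed Online Bilevel Optimization with a Shared Inner Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the regret caused by a limited bit rate in distributed online bilevel optimization. A fixed strongly connected network faces an oblivious sequence of smooth problems, each with a convex outer objective in $q$ variables and strongly convex inner costs with bounded minimizers. The agents share $p$ inner coordinates, and each link carries $B$ bits per round. For $B\ge q+\lceil\log_2\log_2(4T)\rceil$, we give an algorithm with expected static network regret
$$\mathcal O\Big(\sqrt T+\min\Big\{\sqrt{Tp/B},\ (p/B)\sqrt{1+V}\Big\}\Big),$$
where $V$ is a known bound on the inner-level and gradient path variations. The algorithm uses a common random seed, $\mathcal O(1)$ derivative queries per round and $\mathcal O(\log T)$ stored cost functions. We also bound its dynamic regret and its violation of time-varying constraints. We then prove that this regret is optimal among all algorithms when $1+p/B\le T\le 2^{p/4}$. Finally, for unrestricted variation and large $p$, we prove an $\Omega(\min\{T,\sqrt{Tp/B}\})$ lower bound for every horizon. Up to a factor $e^{\mathcal O(\sqrt{\ln p})}$, it holds even with quadratic inner costs, linear outer costs and a scalar outer variable.

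## I. Introduction

In bilevel optimization, a decision is judged through the solution of a second problem that it parameterizes. Prices induce allocations, and hyperparameters induce trained models. When the data of both levels change over time, performance is measured by regret. Centralized algorithms for this setting are developed in [2], and lower bounds on nonconvex local regret are given in [3].

The authors of [1] bring this problem to networks with compressed communication and time-varying constraints. Their single-loop algorithm has static regret $\mathcal O(\sqrt T+H_{1,T}+E_{1,T})$, where $H_{1,T}$ and $E_{1,T}$ are the inner-level and gradient path variations. Their multi-loop algorithm has static regret $\mathcal O(\sqrt T)$. They identify the interaction between compression and inner-level tracking as the main difficulty. This raises the question of whether the inner level makes communication inherently more expensive.

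The model of [1] cannot settle this question, because each agent has a private inner problem and no inner variable ever crosses a link. In many applications the inner variable is shared, as when users compete for common capacity or train one model together [4]. For fixed problems of this kind, the authors of [5] give compressed algorithms whose bit counts grow linearly with the inner dimension. For single-level online problems, regret lower bounds are known in terms of a compression ratio [6]. To our knowledge, no regret lower bound in terms of bits is known that captures the cost of a bilevel structure.

We consider a model with private inner variables and $p$ shared inner coordinates, in which each link carries $B$ bits per round. The problem of [1] is the case $p=0$. Throughout, the network is fixed, the environment is oblivious, the outer objective is convex, and the costs satisfy the smoothness, strong convexity and boundedness conditions of Section II. Our contributions are the following.

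1. Theorem 1 bounds the dynamic regret and the cumulative constraint violation of a new algorithm, which uses a common seed and stores $\mathcal O(\log T)$ past costs. Suppose that a bound $V\ge H_{1,T}+E_{1,T}$ is known and that $B\ge\bar q:=q+\lceil\log_2\log_2(4T)\rceil$, where $q$ is the outer dimension. Then its expected static regret is at most of order
$$\sqrt T+\min\Big\{\sqrt{Tp/B},\ (p/B)\sqrt{1+V}\Big\}.\tag{1}$$

2. Theorem 2 shows that (1) is optimal up to a constant factor for $1+p/B\le T\le2^{p/4}$. The lower bound allows arbitrary coding, memory and local computation. In this range, and for $V\le T$ and $B\ge\bar q$, regret $\mathcal O(\sqrt T)$ is attainable exactly when $B=\Omega(p\sqrt{(1+V)/T})$.

3. Theorem 3 shows that, for unrestricted variation and large $p$, the factor $\sqrt{p/B}$ persists for arbitrarily long horizons. A factor $\sqrt{p^{1-o(1)}/B}$ persists for quadratic problems. Hence no error-compensation scheme can move the worst-case cost of compression into a lower-order term.

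**TABLE I. Distributed online bilevel algorithms**

| Reference | Inner variable | Communication | Static regret | Lower bound |
|---|---|---|---|---|
| [1], Algorithm 1 | Private | Bounded-error compressor | $\mathcal O(\sqrt T+V)$ | Not given |
| [1], Algorithm 2 | Private | Bounded-error compressor | $\mathcal O(\sqrt T)$ | Not given |
| This paper | Private and shared | $B\ge\bar q$ bits per round | Order (1) | Matching for $1+p/B\le T\le2^{p/4}$ |

Section II states the model. Section III presents the algorithm, and Section IV presents the lower bounds. Section V illustrates the rates, and Section VI concludes. The proofs are in the Appendix.

*Notations:* We write $[N]=\{1,\dots,N\}$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. The projection onto $\mathcal X$ is $\mathcal P_{\mathcal X}$, the positive part is $[\cdot]_+$, and $[x]_1$ is the first coordinate of $x$. The letter $c$ denotes positive constants that may change between lines. These, and the constants in $\mathcal O,\Omega,\Theta$, depend only on $N$, the diameter of $\mathcal X$ and the parameters $\mu,L,\varsigma$ below. They never depend on $T$, $B$, the variations or any dimension.

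## II. Preliminaries and Problem Formulation

### A. Communication Model

**Assumption 1.** The $N\ge2$ agents form a fixed strongly connected directed graph. Each edge carries $B\ge1$ bits per round.

In round $t$, agent $i$ chooses $x_{i,t}$, observes its local functions, and then sends its messages. Decisions and messages may be any measurable functions of the agent's history and of a common random seed. The sequence of functions is fixed independently of the seed.

By forwarding one packet at a time, every agent can deliver $b$ bits to all others within $N^2\lceil b/B\rceil$ rounds. We call this a *broadcast*.

### B. Quantization

We use Kashin's theorem [7]. There is an absolute constant $K_0$ such that, for every $n$, some $U\in\mathbb R^{n\times2n}$ with $\|U\|\le1$ represents every $a\in\mathbb R^n$ as $a=Ua'$ with $\max_l|a'_l|\le K_0\|a\|/\sqrt n$.

Let $\delta\in(0,1)$ be a constant, to be fixed in Lemma 1. Given $a$, take the least $r\in\{2^jT^{-2}:j=0,1,\dots\}$ with $r\ge\|a\|$. Round each $a'_l$ randomly and without bias to an adjacent multiple of $\delta r/\sqrt{8n}$, and apply $U$. The result $\mathcal Q(a)$ satisfies
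$$\mathbb E\,\mathcal Q(a)=a,\qquad \|\mathcal Q(a)-a\|\le\delta\max\{\|a\|,T^{-2}\}.\tag{2}$$
For $\|a\|\le c$, it has a fixed-length code of $\mathcal O(n+\log_2\log_2(4T))$ bits. Every call uses fresh randomness.

### C. Problem Formulation

Let $\mathcal X\subset\mathbb R^q$ be compact and convex. The inner variable is $y=(y_0,y_1,\dots,y_N)$. The block $y_0\in\mathbb R^p$ is shared, while $y_i$ is private to agent $i$ and has any dimension, possibly zero. The costs $f_{i,t}$ and $g_{i,t}$ depend only on $(x,y_0,y_i)$. The problem of round $t$ is
$$\begin{aligned}\min_{x\in\mathcal X}\ \ &F_t(x)=\frac1N\sum_{i=1}^Nf_{i,t}(x,y_t^*(x))\\ \text{s.t.}\ \ &y_t^*(x)=\arg\min_y\frac1N\sum_{i=1}^Ng_{i,t}(x,y),\qquad h_{i,t}(x)\le\mathbf 0\quad\forall i\in[N].\end{aligned}\tag{3}$$
Let $h_t$ stack the vectors $h_{i,t}$, and let $\mathcal X_t=\{x\in\mathcal X:h_t(x)\le\mathbf 0\}$. For comparators $u_t\in\mathcal X_t$, define
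$$\text{Net-Reg}(T)=\frac1N\sum_{i,t}\big[F_t(x_{i,t})-F_t(u_t)\big],\qquad \text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.$$
The comparators have path variation $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$. Constant comparators give the static regret, and per-round minimizers give the dynamic regret of [1].

The variation of the inner level is $V_T=H_{1,T}+E_{1,T}$, where
$$H_{1,T}=\sum_{t<T}\sup_{i,\,x\in\mathcal X}\|\nabla_yg_{i,t+1}(x,y_t^*(x))-\nabla_yg_{i,t}(x,y_t^*(x))\|,$$
$$E_{1,T}=\sum_{t<T}\sup_{i,\,x\in\mathcal X,\,y}\big(\|\nabla^2_{yy}(g_{i,t+1}-g_{i,t})(x,y)\|+\|\nabla_y(f_{i,t+1}-f_{i,t})(x,y)\|\big).$$
Fix constants $0<\mu<L$.

**Assumption 2.** For all $i,t$, the following hold for $x\in\mathcal X$ and all $y$.

- (i) $f_{i,t}$ is continuously differentiable, $\nabla f_{i,t}$ is $L$-Lipschitz, and $\|\nabla f_{i,t}(x,0)\|\le L$.
- (ii) $g_{i,t}$ is twice continuously differentiable and $\mu$-strongly convex in $(y_0,y_i)$.
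- (iii) $\nabla_yg_{i,t}$, $\nabla^2_{xy}g_{i,t}$ and $\nabla^2_{yy}g_{i,t}$ are $L$-Lipschitz in $(x,y)$. Also $\|\nabla^2_{xy}g_{i,t}\|\le L$ and $\|\nabla_yg_{i,t}(x,0)\|\le L$.
- (iv) $F_t$ is convex on $\mathcal X$.

**Assumption 3.** The components of $h_{i,t}$ are convex and differentiable, $\|\nabla h_{i,t}\|\le L$, and $\bigcap_t\mathcal X_t\ne\emptyset$.

**Assumption 4** (Slater's condition). Some $\bar x\in\mathcal X$ and $\varsigma>0$ satisfy $h_t(\bar x)\le-\varsigma\mathbf 1$ for all $t$.

**Remark 1.** If $p=0$, then $\nabla_yg_{i,t}(x,y_t^*(x))=0$, so $H_{1,T}$ and $E_{1,T}$ agree with their counterparts in [1] up to constant factors. The only kind of condition that we add to those of [1] is the bound on $\nabla_yg_{i,t}(x,0)$. It places the inner minimizers in a known ball, which fixed-length coding requires.

## III. Anchored Multirate Distributed Online Algorithm

### A. Algorithm Description

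Define
$$\sigma=1+\bar q/B,\qquad \tau=\sigma+p/B.$$
Broadcasting an outer vector takes $\mathcal O(\sigma)$ rounds, and broadcasting a shared inner vector takes $\mathcal O(\tau)$ rounds. The algorithm moves the outer variable at the fast rate, using a stale inner estimate. It cancels the resulting bias later, at slower rates.

*Inner iteration.* For $w=(y,v)$, let
$$\Phi_{i,t}(x,w)=\tfrac1L\big(\nabla_yg_{i,t},\ \nabla^2_{yy}g_{i,t}\,v-\nabla_yf_{i,t}\big),\qquad \psi_{i,t}(x,w)=\nabla_xf_{i,t}-\nabla^2_{xy}g_{i,t}\,v,$$
with all derivatives taken at $(x,y)$. A bar denotes the average over $i$. The map $\bar\Phi_t(x,\cdot)$ has a unique zero $w_t^*(x)$. By the implicit function theorem, $\nabla F_t(x)=\bar\psi_t(x,w_t^*(x))$.

For fixed $(t,x)$, the agents iterate on the state $\zeta=(w,\phi_1,\dots,\phi_N)$ by
$$\phi_i^{j+1}=\phi_i^j+\mathcal Q\big(\Phi_{i,t}(x,w^j)-\phi_i^j\big),\qquad w^{j+1}=w^j-\frac1N\sum_i\phi_i^{j+1}.\tag{4}$$
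Here only the $2p$ shared coordinates are quantized and broadcast. Private coordinates are updated exactly and stay with their owner. The target state $\zeta_t^*(x)$ consists of $w_t^*(x)$ and the vectors $\Phi_{i,t}(x,w_t^*(x))$. Coding differences in this way follows [8].

*Steps.* Divide time into epochs of $\sigma_0=\lceil c_1\sigma\rceil$ rounds, where $c_1\ge1$ is a large constant. As in delayed prediction [9], run two independent copies of the algorithm, one on the odd epochs and one on the even epochs. Each copy communicates while the other plays.

We describe one copy and call its $k$-th epoch *step* $k$. All agents play the same point $x_k$ during this step. The seed selects a uniformly random round $t_k$ of the step, and we abbreviate the subscript $t_k$ to $k$. The agents also hold a tracker state $\hat\zeta_k$, whose first component is $\hat w_k$.

*Corrections.* Let $m=2\lceil c_2\tau/\sigma\rceil$ for a large constant $c_2$, and let $J$ be the constant of Lemma 1. Level $\ell\in\{0,\dots,\lceil\log_8T\rceil\}$ divides the steps into blocks of length $m_\ell=4^\ell m$. It treats each block in three stages.

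1. During the block, the seed selects a uniformly random step $\kappa$. The agents store $x_\kappa$, $\hat\zeta_\kappa$ and the costs of step $\kappa$.
2. During the next block, they run a *job*. It performs $J(\ell+1)$ iterations of (4) on the stored problem from $\zeta^0=\hat\zeta_\kappa$, and outputs
$$\frac1N\sum_i\mathcal Q\big(\psi_{i,\kappa}(x_\kappa,w^{J(\ell+1)})-\psi_{i,\kappa}(x_\kappa,w^{J\ell})\big).\tag{5}$$
3. At every step $k$ of the block after that, the correction $\hat\Delta_{\ell,k}$ equals (5), and we write $\kappa_\ell(k)=\kappa$. If $\ell=0$, the tracker $\hat\zeta_k$ equals the job's final state.

Initially, $\hat\Delta_{\ell,k}=0$ for $k\le2m_\ell$ and $\hat\zeta_k=0$ for $k\le2m$. The corrections form a multilevel Monte Carlo estimator [10] with a fixed timetable.

*Outer update.* With a stepsize $\eta>0$, $\alpha=\sigma\eta$ and a small constant $\gamma>0$, the agents compute
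$$G_k=\frac1N\sum_i\mathcal Q(\psi_{i,k}(x_k,\hat w_k))+\sum_\ell\hat\Delta_{\ell,k},\qquad \omega_k=\sum_i\mathcal Q\big(\nabla h_{i,k}(x_k)^\top[h_{i,k}(x_k)]_+\big),\tag{6}$$
$$\begin{aligned}\tilde x_{k+1}&=\mathcal P_{\mathcal X}(x_k-\alpha G_k-\gamma\omega_k),\\ x_{k+1}&=\tilde x_{k+1}-\tfrac1m(\tilde x_{k+1}-z_k),\qquad z_{k+1}=z_k+\tfrac1m(\tilde x_{k+1}-z_k).\end{aligned}\tag{7}$$
The constraint term is the one used in [1]. The coupling to the *anchor* $z_k$ has the form of elastic averaging [11].

> **Algorithm 1** (one of the two copies)
>
> **Initialize:** $x_1=z_1\in\mathcal X$.
>
> **For** $k=1,2,\dots$
> 1. Play $x_k$ for one epoch and keep the functions of round $t_k$.
> 2. Broadcast the quantized vectors in (6).
> 3. Broadcast the next $B+\bar q$ bits of the current level-$\ell$ job, if any, where $2^\ell$ is the largest power of two dividing $k$.
> 4. Update $x_{k+1}$ and $z_{k+1}$ by (7).

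This timetable is feasible. A step broadcasts $\mathcal O(B+\bar q)$ bits per agent, which fit in one epoch if $c_1$ is large. A level-$\ell$ job has at most $(J+1)2^\ell$ successive broadcasts of $\mathcal O(p+\bar q)$ bits, and each needs $\mathcal O(\tau/\sigma)$ turns of line 3. The job receives $2^{\ell-1}m$ turns, which suffices if $c_2$ is large. Each agent makes $\mathcal O(1)$ gradient and matrix-vector queries per step and stores $\mathcal O(\log T)$ cost functions.

### B. Performance Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold, $P_T\le P$ and $V_T\le V$. Let
$$\Gamma=\sigma T+\tau\min\{T,\tau(1+V)\}.$$
There is a constant $c_0\in(0,1]$ such that, for every $\eta\in(0,c_0/\tau]$, Algorithm 1 satisfies
$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O\Big(\frac{1+P}\eta+\eta\Gamma\Big),\qquad \mathbb E[\text{Net-CCV}(T)]=\mathcal O\Big(\sqrt{\sigma T(1+\eta T)}\Big).$$
If Assumption 4 also holds, then $\mathbb E[\text{Net-CCV}(T)]=\mathcal O(\sigma(1+\eta T))$.

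*Proof:* See Appendix B. ∎

**Corollary 1.** Under the conditions of Theorem 1, the choice $\eta=\min\{c_0/\tau,\sqrt{(1+P)/\Gamma}\}$ gives
$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O\big(\sqrt{(1+P)\Gamma}+\tau(1+P)\big).$$
If moreover $B\ge\bar q$ and $P=0$, the expected regret is at most of order (1). The expected violation is then $\mathcal O(T^{3/4})$, and $\mathcal O(\sqrt T)$ under Assumption 4.

*Proof:* Substitute $\eta$. For $P=0$, use $\tau\le\sqrt\Gamma$ when $T\ge\tau$, and the trivial bound $\mathcal O(T)$ with $T\le\sqrt\Gamma$ otherwise. ∎

**Remark 2.** Even when the inner costs never change, the motion of $x_k$ makes the tracker stale. This is the coupling emphasized in [1]. The anchor contributes a negative term that controls the displacement of $x_k$ over a whole block, and this term absorbs the staleness. The use of negative terms is borrowed from gradual-variation bounds [12].

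**Remark 3.** For $p=0$, $B\ge\bar q$ and $\eta=\Theta(T^{-\theta_1})$ with $\theta_1\in(0,1)$, Theorem 1 recovers the regret and violation rates of [1, Theorem 2] with fixed-length messages. We do not claim that the violation rates are optimal.

## IV. Lower Bounds for All Algorithms

### A. Instance Description

In this section $\mathcal X$ is the unit ball. The hard instances have no private variables and no inequality constraints. Each is built from a *source*, meaning a random pair $(X,Y)$ with a sign $s=s(X,Y)$ that is uniform on $\{\pm1\}$. Agent 1's costs depend on $X$, agent 2's costs depend on $Y$, and
$$F(x)=a\,s\,[x]_1\tag{8}$$
for some amplitude $a>0$. Outer costs that are not specified are zero.

*Smooth instance.* Let $X$ and $Y'$ be uniform on $\{0,1\}^p$, and let $Y''$ be a uniform sign, all independent. Put $Y=(Y',Y'')$ and $s=Y''(-1)^{\langle X,Y'\rangle}$. Parseval's identity gives the classical inner-product bound [13]: for all real functions $\varphi,\vartheta$,
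$$|\mathbb E[s\,\varphi(X)\vartheta(Y)]|\le2^{-p/2}\|\varphi\|_2\|\vartheta\|_2.\tag{9}$$

By a volume argument, the unit ball of $\mathbb R^p$ contains points $o_b$, $b\in\{0,1\}^p$, at mutual distance at least $1/2$. Let $\chi(y)$ be a fixed smooth function of $\|y\|^2$ that equals $1$ at the origin and vanishes for $\|y\|\ge1/5$. Set
$$g_1=\tfrac\mu2\|y-N\epsilon o_X\|^2,\qquad g_i=\tfrac\mu2\|y\|^2\quad(i\ge2),$$
$$f_2=N\epsilon^3[x]_1\,Y''\sum_b(-1)^{\langle b,Y'\rangle}\chi(y/\epsilon-o_b).$$
Then $y^*=\epsilon o_X$, so (8) holds with $a=\epsilon^3$. The summands have disjoint supports. Hence, for a small constant $\epsilon$, Assumption 2 holds, and changing $(X,Y)$ or setting $f_2$ to zero adds at most $1$ to $V_T$.

*Quadratic instance.* Let $k\ge3$ be odd, and let $n=\lfloor p/k\rfloor\ge3$. Draw independently a uniform sign $s$, a uniform unit vector $v_1\in\mathbb R^n$ and Haar orthogonal matrices $Z_1,\dots,Z_{k-1}$. Put $v_{j+1}=Z_jv_j$, $Z_0=sv_1$ and $Z_k=v_k$, so that $s=Z_k^\top Z_{k-1}\cdots Z_1Z_0$. The *chain source* is
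$$X=(Z_0,Z_2,\dots,Z_{k-1}),\qquad Y=(Z_1,Z_3,\dots,Z_k).$$

Let $y^{(1)},\dots,y^{(k)}\in\mathbb R^n$ be disjoint blocks of $y$. With $\bar\mu=(L+\mu)/2$ and $\beta=(L-\mu)/4$, set
$$g_1=\tfrac{\bar\mu}2\|y\|^2-\beta[x]_1\langle Z_0,y^{(1)}\rangle-\beta\sum_{0<j<k,\ j\text{ even}}\langle y^{(j+1)},Z_jy^{(j)}\rangle,$$
$$g_2=\tfrac{\bar\mu}2\|y\|^2-\beta\sum_{j<k,\ j\text{ odd}}\langle y^{(j+1)},Z_jy^{(j)}\rangle,\qquad f_2=\beta\langle Z_k,y^{(k)}\rangle,$$
and $g_i=\frac{\bar\mu}2\|y\|^2$ for $i\ge3$. Each agent couples disjoint pairs of blocks, so Assumption 2 holds.

The inner solution is $y^{(j)}=s[x]_1b_jv_j$, where
$$b_0=1,\qquad b_{k+1}=0,\qquad b_j=\frac\beta{N\bar\mu}(b_{j-1}+b_{j+1})\quad(j\in[k]).$$
The Neumann series for this system converges and has nonnegative terms. Thus (8) holds with
$$a=\frac\beta Nb_k\ge\frac\beta N\Big(\frac\beta{N\bar\mu}\Big)^k.\tag{10}$$

### B. Performance Limits

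Let $\mathcal R(T,P,V)$ be the infimum over algorithms of the worst-case expected regret. The worst case is taken over all problems satisfying Assumptions 2–3 with $V_T\le V$, and over all feasible comparator sequences with $P_T\le P$.

**Theorem 2.** Suppose Assumption 1 holds, $0\le P\le V$ and $(1+P)(1+p/B)\le T\le2^{p/4}$. Then
$$\mathcal R(T,P,V)=\Omega\Big(\sqrt{1+P}\,\Big[\sqrt T+\min\Big\{\sqrt{Tp/B},\ (p/B)\sqrt{1+V}\Big\}\Big]\Big).$$
If also $B\ge\bar q$, the same formula holds with $\Theta$ in place of $\Omega$, and Algorithm 1 attains it.

*Proof:* See Appendix C. ∎

The proof of Theorem 2 replaces each instance before the network can learn its sign. The restriction on $T$ prevents an exponentially small prediction advantage from accumulating. The next result needs no such restriction.

**Theorem 3.** Suppose Assumption 1 holds and $p$ exceeds an absolute constant. For every $T$ and every algorithm, the following hold.

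- (i) Some problem satisfying Assumptions 2–3 forces expected static regret $\Omega(\min\{T,\sqrt{Tp/B}\})$.
- (ii) Some such problem with quadratic inner costs and linear outer costs forces expected static regret at least $e^{-c\sqrt{\ln p}}\min\{T,\sqrt{Tp/B}\}$.

Both bounds hold for costs drawn independently in each round from a finite pool. They remain valid if each agent knows its own part of the pool in advance and all $BT$ bits per edge are sent before the first round.

*Proof:* See Appendix D. ∎

**Remark 4.** Theorem 3 shows that the total amount of information is an obstruction even when there is no delay. Both theorems rely on the shared block and do not apply to the purely private model of [1]. For $P>0$, Theorem 2 concerns arbitrary comparator sequences, and we do not claim it for per-round minimizers alone.

## V. Illustrative Example

We evaluate the proved rate in one scaling. Let $T$ be large, $B\ge\bar q$, $p/B=T^{1/4}$ and $V=T^\nu$. Theorem 2 gives the following minimax static regret.

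| Variation exponent | $0\le\nu\le1/2$ | $1/2\le\nu\le3/4$ | $\nu\ge3/4$ |
|---|---|---|---|
| Minimax regret | $\Theta(T^{1/2})$ | $\Theta(T^{1/4+\nu/2})$ | $\Theta(T^{5/8})$ |

For $1/2<\nu<3/4$, the total budget $BT$ far exceeds the $pV$ bits needed to send one coarse inner vector per unit of variation. Regret $\mathcal O(\sqrt T)$ is nevertheless impossible, because the bits arrive too late.

## VI. Conclusions

For a fixed network, we determined the minimax regret of distributed online bilevel optimization as a function of the horizon, the path variations, the shared inner dimension and the bit rate, in the range of Theorem 2. Without a variation budget, the cost of limited bandwidth stays in the leading term for all horizons, even for quadratic problems. The sharp dependence on the network and on the condition number remains open, as does the regime $B<\bar q$.

## Appendix

### A. Useful Lemmas

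**Lemma 1.** Under Assumption 2, there are constants $\delta$ and $J$, and a norm $|\cdot|$ equivalent to the Euclidean norm up to constants, such that the following hold for all $t$ and all $x,x'\in\mathcal X$.

- (i) $|\zeta_t^*(x)|\le c$. Moreover, $\Phi_{i,t}(x,w)$ and $\psi_{i,t}(x,w)$ differ from their values at $w_t^*(x)$ by at most $c\|w-w_t^*(x)\|$.
- (ii) Every run of (4) satisfies $|\zeta^{J\ell}-\zeta_t^*(x)|\le8^{-\ell}|\zeta^0-\zeta_t^*(x)|+T^{-2}$ for all $\ell\ge0$.
- (iii) $|\zeta_t^*(x)-\zeta_t^*(x')|\le c\|x-x'\|$ and $\sum_{t<T}\sup_x|\zeta_{t+1}^*(x)-\zeta_t^*(x)|\le cV_T$.

*Proof:* (i) We omit $t$ and $x$. The averaged inner Hessian has spectrum in $[\mu/N,L]$. Hence $\|y^*\|\le NL/\mu$ and $\|v^*\|\le NL(1+\|y^*\|)/\mu$. The claims follow from Assumption 2 by writing, for each second derivative $A$,
$$A(y)v-A(y^*)v^*=A(y)(v-v^*)+(A(y)-A(y^*))v^*.$$

(ii) Let $\rho=1-\mu/(NL)$ and $(y^+,v^+)=w-\bar\Phi(w)$. The same decomposition gives
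$$\|y^+-y^*\|\le\rho\|y-y^*\|,\qquad\|v^+-v^*\|\le\rho\|v-v^*\|+c\|y-y^*\|.$$
Put $\|w\|_*=\|y\|+\lambda_1\|v\|$. For a small constant $\lambda_1>0$, there is a constant $\rho_1<1$ with
$$\|w-\bar\Phi(w)-w^*\|_*\le\rho_1\|w-w^*\|_*.\tag{11}$$

Define $|\zeta|=\|w\|_*+\lambda_2\max_i\|\phi_i\|_*$. By (i) and (11), for a small constant $\lambda_2>0$, one unquantized iteration of (4) multiplies $|\zeta-\zeta^*|$ by at most a constant $\rho_2<1$. By (2), quantization adds at most $c\delta(|\zeta-\zeta^*|+T^{-2})$, with $c$ independent of $\delta$. Take $c\delta\le(1-\rho_2)/2$ and $\varrho=(1+\rho_2)/2$. Then
$$|\zeta^{j+1}-\zeta^*|\le\varrho|\zeta^j-\zeta^*|+(1-\varrho)T^{-2}.\tag{12}$$
Choose $J$ with $\varrho^J\le1/8$.

(iii) Let $\Phi'_i$ belong to another pair $(t',x')$, with solution $w'^*$. Put $\Lambda=\max_i\|\Phi_i'(w^*)-\Phi_i(w^*)\|_*$. Apply (11) to the primed problem at the point $w^*$. Since $\bar\Phi(w^*)=0$, this gives $\|w^*-w'^*\|_*\le\Lambda/(1-\rho_1)$. With (i), we get $|\zeta^*-\zeta'^*|\le c\Lambda$. As $v^*$ is bounded, $\Lambda\le c\|x-x'\|$ when $t'=t$. When $x'=x$ and $t'=t+1$, $\Lambda$ is at most $c$ times the $t$-th summand of $V_T$. ∎

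Call a source *$C$-hard* if all bounded measurable $\varphi,\vartheta\ge0$ satisfy
$$|\mathbb E[s\,\varphi(X)\vartheta(Y)]|\le\tfrac1{400}\|\varphi\|_1\|\vartheta\|_1+2e^{-C}\|\varphi\|_2\|\vartheta\|_2,\tag{13}$$
where the norms refer to the marginal laws. By (9), the inner-product source is $\frac{p\ln2}2$-hard.

The next lemma is a gap-majority statement in the sense of Sawettamalya and Yu [14]. We need a mean-square form for continuous inputs, so we prove it directly. The proof adapts the tensorization argument of [15], the direct-sum argument of [16] and the passage from rectangles to information in [17].

**Lemma 2.** Let $(X_j,Y_j,s_j)$, $j\in[M]$, be independent copies of a $C$-hard source, where $C$ exceeds an absolute constant. Write $\mathbf X=(X_j)_j$, $\mathbf Y=(Y_j)_j$ and $S=\sum_js_j$. Let $\Pi$ be the transcript of a deterministic protocol of at most $CM/64$ bits between the holders of $\mathbf X$ and $\mathbf Y$. Then $\mathbb E[S\mid\Pi,\mathbf X]$ and $\mathbb E[S\mid\Pi,\mathbf Y]$ both have second moment at most $M/8$.

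*Proof:* (i) *Reduction to single copies.* The sets $\{\Pi=\pi\}$ are rectangles $A_\pi\times B_\pi$ that partition the product of the input spaces. Put $W_j=(X_{<j},Y_{>j})$. Let $\hat s_j$ be the $L^2$ projection of $s_j$ onto the closure of the space of sums
$$u(\Pi,W_j,X_j)+v(\Pi,W_j,Y_j),\qquad u,v\in L^2,\tag{14}$$
and let $r_j=s_j-\hat s_j$.

Given $(W_j,X_j)$, the vectors $Y_{\le j}$ and $X_{>j}$ are independent. They remain so after conditioning on a rectangle. Since $r_j$ is a function of $(\Pi,W_j,X_j,Y_j)$,
$$\mathbb E[r_j\mid\Pi,\mathbf X,Y_{>j}]=\mathbb E[r_j\mid\Pi,W_j,X_j]=0.$$
Symmetrically, $\mathbb E[r_j\mid\Pi,X_{<j},\mathbf Y]=0$. Hence $r_j$ is orthogonal to $s_l$ and $r_l$ for $l\ne j$. It is also orthogonal to either conditional expectation $\hat S$ in the statement. Thus $\mathbb E[(S-\hat S)r_j]=\|r_j\|_2^2$, and Bessel's inequality gives $\|S-\hat S\|_2^2\ge\sum_j\|r_j\|_2^2$. Subtracting both sides from $M$ yields
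$$\|\hat S\|_2^2\le\sum_j\|\hat s_j\|_2^2.\tag{15}$$

(ii) *Information budget.* In nats, let $I_j=I(\Pi;X_j\mid W_j,Y_j)+I(\Pi;Y_j\mid W_j,X_j)$. Given $(W_j,Y_j)$, the vector $Y_{<j}$ is independent of $X_j$. So the first term is at most $I(\Pi;X_j\mid X_{<j},\mathbf Y)$. By the chain rule, these terms sum to at most the entropy of $\Pi$. The second term is symmetric, and therefore $\sum_jI_j\le CM/32$.

(iii) *One copy.* Fix $z=u+v$ of the form (14) with $\|z\|_2\le1$. Given $W_j$, the variables $X_{>j}$, $Y_{<j}$ and $(X_j,Y_j)$ are independent. Integrating the rectangles over $X_{>j}$ and $Y_{<j}$ gives
$$\Pr(\Pi=\pi\mid W_j,X_j=x,Y_j=y)=\varphi_\pi(x)\vartheta_\pi(y),$$
where $\sum_\pi\varphi_\pi(x)\vartheta_\pi(y)=1$ for all $x,y$. We suppress the dependence on $W_j$. Let $\tilde\vartheta_\pi(x)=\mathbb E[\vartheta_\pi(Y_j)\mid X_j=x]$ and $\tilde\varphi_\pi(y)=\mathbb E[\varphi_\pi(X_j)\mid Y_j=y]$. Give the two parties the labels
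$$(\iota,U)=\big(\lfloor\ln(\varphi_\Pi/\tilde\vartheta_\Pi)(X_j)\rfloor,\lfloor100u\rfloor\big),\qquad(\iota',U')=\big(\lfloor\ln(\vartheta_\Pi/\tilde\varphi_\Pi)(Y_j)\rfloor,\lfloor100v\rfloor\big),$$
which are almost surely defined.

The two logarithms add up to the sum of the two information densities in $I_j$. The negative part of an information density has mean at most $1/e$. Hence $\mathbb E|\iota+\iota'|\le I_j+4$.

Let $\tilde z=(U+U')/100$, so that $|z-\tilde z|\le0.02$. Let $\mathcal A$ be the event that $|\iota+\iota'|\le C$ and $|\tilde z|\le20$. The Markov and Cauchy–Schwarz inequalities give
$$\mathbb E[s_jz]\le\sqrt{(I_j+4)/C}+\tfrac1{19.98}+0.02+|\mathbb E[s_j\tilde z\mathbf 1_{\mathcal A}]|.$$

To bound the last term, condition on $W_j$. Let $\varphi_{\pi,l}$ be the restriction of $\varphi_\pi$ to the inputs with label $l=(\iota,U)$, and define $\vartheta_{\pi,l'}$ likewise. Then
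$$\|\varphi_{\pi,l}\|_2^2\le e^{\iota+1}\,\mathbb E[\varphi_{\pi,l}\tilde\vartheta_\pi]=e^{\iota+1}\Pr(\Pi=\pi,\ \text{first label}=l),$$
and symmetrically for $\vartheta_{\pi,l'}$. Apply (13) to every triple $(\pi,l,l')$ allowed by $\mathcal A$.

The products of the $L^1$ norms sum to at most $1$. Each label is paired with at most $4001(2C+1)$ labels of the other party. By Cauchy–Schwarz, the products of the $L^2$ norms therefore sum to at most $4001(2C+1)e^{1+C/2}$. Thus
$$|\mathbb E[s_j\tilde z\mathbf 1_{\mathcal A}]|\le20\Big(\tfrac1{400}+8002(2C+1)e^{1-C/2}\Big).$$
Taking the supremum over $z$ gives $\|\hat s_j\|_2\le\frac18+\sqrt{(I_j+4)/C}$ for large $C$. By (15) and step (ii), if also $C\ge256$,
$$\|\hat S\|_2^2\le\frac M{32}+\frac M{16}+\frac{8M}C\le\frac M8.\qquad∎$$

The proof of the last lemma follows the harmonic-analysis approach to vector and matrix communication problems in [18], [19]. The comparison of Haar and Gaussian matrices is an idea from [20].

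**Lemma 3.** The chain source is $C$-hard with $C=n^{(k-1)/(k+1)}/432$, provided $C\ge1$.

*Proof:* (i) *Expansion.* Let $e_1,\dots,e_{D_d}$ be a real orthonormal basis of the spherical harmonics of degree $d$ in $\mathbb R^n$. Define $\rho_{ab}$ by $e_a(Zv)=\sum_b\rho_{ab}(Z)e_b(v)$. These representations of the orthogonal group are absolutely irreducible and pairwise inequivalent. Hence the functions $\sqrt{D_d}\,\rho_{ab}$ are orthonormal under Haar measure. Also, $D_d$ is nondecreasing in $d$, and $\binom nd\le D_d\le\binom{n+d-1}d$.

For $\mathbf a\in[D_d]^k$, attach $e_{a_1}$ to $Z_0$, attach $\sqrt{D_d}\,\rho_{a_{j+1}a_j}$ to $Z_j$ for $0<j<k$, and attach $e_{a_k}$ to $Z_k$. Let $\xi_{d,\mathbf a}(X)$ and $\xi'_{d,\mathbf a}(Y)$ be the products over even and odd $j$, respectively. Each party's variables are mutually independent, and each index $a_j$ occurs exactly once on each side. So both families are orthonormal. We claim that
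$$\mathbb E[s\,\varphi(X)\vartheta(Y)]=\sum_{d\text{ odd}}D_d^{-(k-1)/2}\sum_{\mathbf a}\langle\varphi,\xi_{d,\mathbf a}\rangle\langle\vartheta,\xi'_{d,\mathbf a}\rangle.\tag{16}$$
For products of functions of single $Z_j$, this follows by expanding the factor at $Z_k=Z_{k-1}\cdots Z_1v_1$ in harmonics. Averaging over $s$ keeps only the odd part of the factor at $Z_0$. Both sides of (16) are bounded bilinear forms on $L^2\times L^2$, so the identity holds in general.

(ii) *Moment bound.* We show that for $1\le d\le n$, $r\ge2$ and any $h$ in the span of the $\rho_{ab}$,
$$\|h\|_r\le(6r)^{d/2}\|h\|_2.\tag{17}$$
Identify the harmonics with traceless symmetric $d$-tensors, and let $\mathsf P$ be the orthogonal projection onto these tensors. Then $h(Z)=\operatorname{tr}(AZ^{\otimes d})$ with $A=\mathsf PA\mathsf P$, and $\|h\|_2^2=\|A\|_F^2/D_d$. This formula defines $h$ on all matrices.

Write a standard Gaussian matrix in polar form as $G=ZR$. The factor $Z$ is Haar and independent of $R\succeq0$, and the law of $R$ is invariant under orthogonal conjugation. By Schur's lemma, $\mathsf P\,\mathbb E[R^{\otimes d}]\,\mathsf P=\lambda\mathsf P$ for some scalar $\lambda$. Hence $\mathbb E[h(G)\mid Z]=\lambda h(Z)$.

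The $d$-th tensor power of $(1,\mathrm i,0,\dots,0)/\sqrt2$ is traceless. Testing on it and using Jensen's inequality gives
$$\lambda=\mathbb E\big[((R_{11}+R_{22})/2)^d\big]\ge(\mathbb E\operatorname{tr}R/n)^d\ge(n/3)^{d/2}.$$
The last step is Hölder's inequality, with $\mathbb E\operatorname{tr}R^2=n^2$ and $\mathbb E\operatorname{tr}R^4=2n^3+n^2$.

In Wick's formula for $\mathbb E\,h(G)^2$, any pairing inside one factor vanishes because $A$ is traceless. So $\mathbb E\,h(G)^2=d!\,\|A\|_F^2$. By Gaussian hypercontractivity [21], the $L^r$ norm of a Gaussian polynomial of degree $d$ is at most $(r-1)^{d/2}$ times its $L^2$ norm. Therefore
$$\|h\|_r\le\lambda^{-1}\|h(G)\|_r\le(3r/n)^{d/2}\sqrt{d!\,D_d}\,\|h\|_2.$$
Since $d!\,D_d\le(2n)^d$, this proves (17).

Inequality (17) also covers harmonics of a uniform unit vector, because such a vector is a column of a Haar matrix. It multiplies over independent factors. Indeed, expand a function as $\sum_b\varphi_bh_b$, with $\varphi_b$ orthonormal in the first factor. Apply (17) in that factor, use $\|\sum_bh_b^2\|_{r/2}\le\sum_b\|h_b\|_r^2$, and induct.

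Each party has $(k+1)/2$ factors. By duality and Hölder's inequality, the projection of $\varphi$ onto the span of $\{\xi_{d,\mathbf a}\}_{\mathbf a}$ has $L^2$ norm at most
$$(6r)^{d(k+1)/4}\|\varphi\|_{r/(r-1)}\le(6r)^{d(k+1)/4}\|\varphi\|_1^{1-2/r}\|\varphi\|_2^{2/r}.$$
The same holds for $\vartheta$.

(iii) *Summation.* Put $\Lambda_1=\|\varphi\|_1\|\vartheta\|_1$ and $\Lambda_2=\|\varphi\|_2\|\vartheta\|_2$. For $d\le C$, take $r=2C/d$, so that $\Lambda_1^{1-2/r}\Lambda_2^{2/r}\le e^d(\Lambda_1+e^{-C}\Lambda_2)$. By Cauchy–Schwarz and $D_d\ge(n/d)^d$, the $d$-th term of (16) has absolute value at most
$$\Big[e\,(12C)^{(k+1)/2}n^{-(k-1)/2}\Big]^d(\Lambda_1+e^{-C}\Lambda_2)\le(e/36^2)^d(\Lambda_1+e^{-C}\Lambda_2).$$
The coefficients $(e/36^2)^d$ sum to less than $1/400$. For $d>C$, we have $D_d\ge(n/\lceil C\rceil)^{\lceil C\rceil}\ge e^C$. By Bessel's inequality, those terms total at most $e^{-C}\Lambda_2$. This proves (13). ∎

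### B. Proof of Theorem 1

Let $R_0\ge1$ be a constant bound on $|\zeta_t^*(x)|$. Lemma 1(ii) and induction give $|\hat\zeta_k|\le3R_0$. By (12), Lemma 1(i) and Assumption 3, all inputs to $\mathcal Q$ are then bounded by a constant, as the code requires.

An incomplete final epoch adds $\mathcal O(\min\{\sigma,T\})$ to both metrics, which all the stated bounds absorb. Fix one copy, with $n\le T/\sigma$ complete steps. Since $x_k$ is independent of $t_k$, its expected regret and violation are $\sigma_0$ times those on the sampled rounds.

We now condition on all the $t_k$. Passing to a subsequence does not increase the variation of $u_t$ or of $\zeta_t^*$. Define
$$e_k=|\hat\zeta_k-\zeta_k^*(x_k)|+1/T,\qquad r_k=\|\tilde x_k-z_{k-1}\|,\quad r_1=0,$$
$$\mathsf K^2=\sum_{k\le n}\mathbb E\,e_k^2,\qquad\mathsf D^2=\sum_{k\le n}\mathbb E\,r_k^2.$$
Every level has $8^\ell\le8T$. Hence Lemma 1 and (2) show that a level-$\ell$ job started from step $\kappa$ has output of norm at most $c8^{-\ell}e_\kappa$. In particular, $\|G_k\|\le c$.

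(i) *Descent inequality and constraint violation.* For any $u$, the averaging in (7) gives
$$\|x_{k+1}-u\|^2+\|z_{k+1}-u\|^2=\|\tilde x_{k+1}-u\|^2+\|z_k-u\|^2-\tfrac2m\big(1-\tfrac1m\big)r_{k+1}^2.$$
Put $\xi_k=\alpha G_k+\gamma\omega_k$. Using $m\ge2$ and the nonexpansiveness of the projection, and telescoping, we obtain
$$2\sum_k\langle\xi_k,x_k-u_k\rangle+\frac1m\sum_kr_k^2\le c(1+P)+\sum_k\|\xi_k\|^2.$$

Let $\nu_k=\|[h_k(x_k)]_+\|$, and suppose $h_k(u_k)\le-\varsigma'\mathbf 1$ for some $\varsigma'\ge0$. Unbiasedness and convexity give $\mathbb E\langle\omega_k,x_k-u_k\rangle\ge\mathbb E[\nu_k^2+\varsigma'\nu_k]$. By (2), $\|\xi_k\|^2\le c\alpha^2+c\gamma^2(\nu_k^2+T^{-4})$. Fix $\gamma\le1$ so that $c\gamma\le1$ in this bound. Then
$$2\alpha\sum_k\mathbb E\langle G_k,x_k-u_k\rangle+\gamma\sum_k\mathbb E[\nu_k^2+\varsigma'\nu_k]+\frac{\mathsf D^2}m\le c(1+P+\alpha^2n).\tag{18}$$

Take a constant feasible comparator. Since $\|G_k\|\le c$, $\alpha\le1$ and $\alpha n\le\eta T$, we get
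$$\sum_k\mathbb E[\nu_k^2+\varsigma'\nu_k]\le c(1+\eta T).$$
With $\varsigma'=0$, Cauchy–Schwarz gives $\sum_k\mathbb E\nu_k\le c\sqrt{n(1+\eta T)}$. With the Slater point and $\varsigma'=\varsigma$, we have $\sum_k\mathbb E\nu_k\le c(1+\eta T)$. Multiplying by $\sigma_0$ proves both violation bounds.

(ii) *Displacement.* By (7), $\|x_k-z_k\|\le r_k$ and $\|z_k-z_{k-1}\|=r_k/m$. For every lag $j$, Minkowski's inequality therefore gives
$$\Big(\sum_{j<k\le n}\mathbb E\|x_k-x_{k-j}\|^2\Big)^{1/2}\le(2+j/m)\,\mathsf D.\tag{19}$$

We use the following sampling property. The step selected from a block, and the rounding in its job, are independent of all iterates and trackers up to the end of that block. This holds because the job's output is first used two blocks later.

Split $x_k-x_{\kappa_\ell(k)}$ at $x_{k-2m_\ell}$. The first part is covered by (19). The second part joins two steps of the sampled block, so its mean square is an average over lags below $m_\ell$, to which (19) again applies. The sampling property applies to $e_{\kappa_\ell(k)}$ in the same way. Thus
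$$\sum_{2m_\ell<k\le n}\mathbb E\|x_k-x_{\kappa_\ell(k)}\|^2\le c16^\ell\mathsf D^2,\qquad\sum_{2m_\ell<k\le n}\mathbb E\,e_{\kappa_\ell(k)}^2\le\mathsf K^2.\tag{20}$$

(iii) *Tracking error.* For $k>2m$ and $\kappa=\kappa_0(k)$, Lemma 1 gives
$$e_k\le\tfrac18e_\kappa+c\|x_k-x_\kappa\|+\sup_x|\zeta_k^*(x)-\zeta_\kappa^*(x)|+2/T.$$
The supremum is at most $c$, and it is also at most the variation of $\zeta^*$ over the last $3m$ steps. So its squares sum to at most $cmV$. The first $2m$ steps contribute at most $cm$ to $\mathsf K^2$. Minkowski's inequality and (20) give $\mathsf K\le\mathsf K/8+c\mathsf D+c\sqrt{m(1+V)}$. Since also $\mathsf K^2\le cn$,
$$\mathsf K\le c\big(\mathsf D+\sqrt{n_V}\big),\qquad n_V:=\min\{n,m(1+V)\}.\tag{21}$$

(iv) *Regret.* Let $\Delta_{\ell,k}$ be the mean output, over the rounding, of a level-$\ell$ job started from step $k$. All levels run the same random iteration from the same state, so these means telescope. By Lemma 1,
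$$\Big\|\nabla F_k(x_k)-\bar\psi_k(x_k,\hat w_k)-\sum_\ell\Delta_{\ell,k}\Big\|\le c/T.$$

By the sampling property,
$$\sum_{k\le n}\mathbb E\langle\Delta_{\ell,k},x_k-u_k\rangle\le\sum_{2m_\ell<k\le n}\mathbb E\langle\hat\Delta_{\ell,k},x_{\kappa_\ell(k)}-u_{\kappa_\ell(k)}\rangle+c8^{-\ell}m_\ell.$$
Indeed, a block contributes on the left exactly what its second successor contributes on the right, provided that successor is complete. At most $4m_\ell$ terms are unmatched.

Now replace $x_{\kappa_\ell(k)}-u_{\kappa_\ell(k)}$ by $x_k-u_k$. By (20), Cauchy–Schwarz and $k-\kappa_\ell(k)<3m_\ell$, this costs at most $c8^{-\ell}(4^\ell\mathsf K\mathsf D+m_\ell P)$. Sum over $\ell$, and use the convexity of $F_k$ and the unbiasedness of $\mathcal Q$ in (6). This gives
$$\sum_k\mathbb E[F_k(x_k)-F_k(u_k)]\le\sum_k\mathbb E\langle G_k,x_k-u_k\rangle+c\mathsf K\mathsf D+cm(1+P).$$
By (18) and (21), the right side is at most
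$$c\Big(\frac1\alpha+m\Big)(1+P)+c\alpha n+c\mathsf D^2+c\mathsf D\sqrt{n_V}-\frac{\mathsf D^2}{2\alpha m}.$$

We have $\alpha m\le c\eta\tau\le cc_0$. For small $c_0$, half of the negative term absorbs $c\mathsf D^2$. By Young's inequality, the other half absorbs $c\mathsf D\sqrt{n_V}$ at a cost of $c\alpha mn_V$. The sampled regret is therefore
$$\mathcal O\big((1+P)/\alpha+\alpha(n+mn_V)\big).$$
Multiply by $\sigma_0$, use $\alpha=\sigma\eta$, $\sigma n\le T$ and $\sigma m\le c\tau$, and add the two copies. ∎

### C. Proof of Theorem 2

A lower bound averaged over random problems and comparators holds for some realization of them. We also use that a sum $S$ of $M$ independent uniform signs satisfies
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{M/3}.\tag{22}$$
Let $K=1+\lfloor P/2\rfloor$. A comparator that is constant on each of $K$ consecutive intervals has path variation at most $P$.

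(i) *The single-level term.* This step is the standard argument. Take $g_{i,t}=\frac\mu2\|y\|^2$ and $f_{i,t}=Ls_t[x]_1$, with independent uniform signs $s_t$. Then $V_T=0$, and every algorithm has expected loss zero. Optimize the comparator on $K$ nearly equal intervals. By (22), the expected regret is $\Omega(\sqrt{TK})$. This proves the lower bound when $p/B<20N$.

(ii) *The communication term.* Otherwise let $\ell_0=\lfloor p/(4NB)\rfloor\ge5$, so that $\ell_0=\Theta(p/B)$. Present a fresh smooth instance for a block of $\ell_0$ rounds, and condition on the seed and on all earlier instances.

At most $2NB\ell_0\le p/2$ bits pass between agent 1 and the other agents during the block. They partition the inputs into at most $2^{p/2}$ rectangles $A_\pi\times B_\pi$. On each rectangle, $[x_{i,t}]_1\in[-1,1]$ depends on only one of $X$ and $Y$. By (9) and Cauchy–Schwarz, every round of the block satisfies
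$$|\mathbb E[s\,[x_{i,t}]_1]|\le2^{-p/2}\sum_\pi\sqrt{\Pr(A_\pi)\Pr(B_\pi)}\le2^{-p/4}.\tag{23}$$

If $V<1$, then also $P<1$. Keep one instance for the whole horizon and compare with its minimizer. No round has negative regret, and by (23) the first block has expected regret $\Omega(\ell_0)$, as required.

If $V\ge1$, let $n=\lfloor\min\{V,T/\ell_0\}\rfloor$. The hypotheses give $n\ge K$. Use $K$ intervals, each made of $\lfloor n/K\rfloor\ge n/(2K)$ independent blocks. Afterwards, freeze the inner costs and set the outer costs to zero. Then $V_T\le n\le V$.

By (23), the algorithm's expected loss is at least $-aT2^{-p/4}\ge-a$. By (22), the comparator that is optimal on each interval has expected loss at most $-a\ell_0\sqrt{Kn/6}$. Since $\ell_0\ge5$, the expected regret is at least
$$\frac a2\,\ell_0\sqrt{Kn/6}=\Omega\Big(\sqrt{1+P}\,\min\big\{\sqrt{Tp/B},\ (p/B)\sqrt{1+V}\big\}\Big).$$
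Taking the larger of the bounds in (i) and (ii) proves the lower bound.

(iii) *The upper bound.* If $B\ge\bar q$, then $\sigma\le2$ and $\tau=\Theta(1+p/B)$. The hypotheses give $\tau(1+P)\le c\min\{T,\tau(1+V)\}$. Hence $\tau(1+P)\le c\sqrt{(1+P)\Gamma}$, and Corollary 1 matches the lower bound. ∎

### D. Proof of Theorem 3

Consider an instance (8) built on a $C$-hard source, with $C$ large enough for Lemma 2. Draw a pool of $M=\lceil128NBT/C\rceil$ independent copies. In round $t$, present copy $j_t$, where the $j_t$ are independent and uniform on $[M]$.

Let $S$ be the sum of the signs in the pool, and take the constant comparator $u=(-\operatorname{sign}S,0,\dots,0)$. By (22), its expected loss per round is at most $-(a/M)\sqrt{M/3}$.

Fix $t$, the seed and $j_1,\dots,j_{t-1}$. The messages between agent 1 and the other agents before decision $t$ form a deterministic protocol on $(\mathbf X,\mathbf Y)$. It has at most $2NBT\le CM/64$ bits. This remains true if the agents know their parts of the pool and communicate in advance.

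The decision $x_{i,t}$ is a function of $(\Pi,\mathbf X)$ or of $(\Pi,\mathbf Y)$. The index $j_t$ is independent of the pool and of this decision. Lemma 2 therefore gives
$$\mathbb E\,F_t(x_{i,t})=\frac aM\,\mathbb E\big[S\,[x_{i,t}]_1\big]\ge-\frac aM\sqrt{M/8}.$$
Hence the expected static regret is at least
$$\frac{aT}{5\sqrt M}=\Omega\Big(a\min\big\{T,\sqrt{TC/B}\big\}\Big).\tag{24}$$
Some realization of the pool attains this bound, and so does some realization of the whole sequence.

For (i), use the smooth instance, for which $a$ is a constant and $C=(p\ln2)/2$.

For (ii), use the quadratic instance, with $k$ the least odd integer that is at least $\max\{3,\sqrt{\ln p}\}$. By (10), $a\ge e^{-c\sqrt{\ln p}}$. By Lemma 3,
$$C=\lfloor p/k\rfloor^{1-2/(k+1)}/432\ge p\,e^{-c\sqrt{\ln p}},$$
and $C$ exceeds any absolute constant once $p$ is large. Substituting in (24) completes the proof. ∎
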